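# SHARP EXISTENCE THEOREMS FOR NON-MONOTONE EQUILIBRIUM PROBLEMS ON BOUNDED CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equilibrium problems on a bounded closed convex subset of a Banach space. The bifunction vanishes on the diagonal, is convex in its second variable, and is norm upper semicontinuous in its first. To each such problem we attach a modulus $\omega$, which measures how far finitely many points are from solving the dual problem on convex subsets with a given measure of noncompactness. We prove that the infimum of the residual is at most $\int_0^\infty\omega(t)t^{-2}dt$, and we improve this bound in Hilbert spaces. Both bounds are best possible for every modulus: the first over the family of spaces $\ell^p$, the second already for Lipschitz variational inequalities on balls of $\ell^2$. If the bound is less than $1$ after normalization by a merit function, then an exact solution exists, and the constant $1$ cannot be increased. For separable sets in Hilbert spaces, given a majorant of the modulus and a Lipschitz condition in the second variable, we also obtain a Galerkin-type algorithm with relatively compact iterates.

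**Keywords.** Equilibrium problem; Ky Fan inequality; Dual solution; Measure of noncompactness; Sharp constant.

**2020 Mathematics Subject Classification.** 47J20, 47H08, 47H10, 90C33.

## 1. INTRODUCTION

Throughout, $K$ is a nonempty bounded closed convex subset of a real Banach space $X$. The bifunction $f:K\times K\to\mathbb R$ vanishes on the diagonal, is convex in its second variable, and is upper semicontinuous in its first for the norm topology. A solution of the equilibrium problem $EP(f,K)$ is a point $x^*\in K$ with
$$f(x^*,y)\ge0\quad\forall y\in K,\tag{1.1}$$
and $S(f,K)$ is the set of solutions. A *dual solution* is a point $y\in K$ with $f(x,y)\le0$ for all $x\in K$. The *residual* of $x\in K$ is
$$r(x)=\inf\{\rho\ge0:\ f(x,y)\ge-\rho\|y-x\|\ \ \forall y\in K\}\in[0,\infty].\tag{1.2}$$
It vanishes exactly on $S(f,K)$, and points with small residual are approximate equilibria in the sense of [3]. For a variational inequality, that is, $f(x,y)=\langle Fx,y-x\rangle$, we have $r(x)=\|Fx\|$ at interior points of $K$.

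Fan [15] solved (1.1) on compact sets. Two kinds of hypotheses carry his theorem over to weakly compact sets. One is weak upper semicontinuity, or the topological pseudomonotonicity of Brézis, Nirenberg and Stampacchia [7]; see also Calvert and Webb [9]. The other is generalized monotonicity [2, 4, 19]. Some hypothesis is needed. Klee [20] showed that Schauder's theorem fails on every noncompact closed convex set, and Lin and Sternfeld [21] showed that Lipschitz self-maps of such a set may even lack approximate fixed points. Goebel [18] estimated the size of this failure for Lipschitz maps, and Furi and Martelli [17] did so for $k$-set contractions. See [10] for a survey and [5, 13] for recent algorithmic versions.

Algorithms for non-monotone problems usually assume a dual solution [1, 12]. Djafari Rouhani and Mohebbi [14] recently considered, in Hilbert spaces, the scheme
$$y_{k+1}=\operatorname*{Argmin}_{y\in K}\Big\{f(y_k,y)+\frac1{2\lambda_k}\|y-x_k\|^2\Big\},\qquad x_{k+1}=P_{B_{k+1}}(x_0),$$
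where each $B_{k+1}$ is cut from $B_k$ by a half-space. For Lipschitz-type bifunctions, with no monotonicity or weak continuity, they proved strong convergence to a solution if a dual solution exists or if the generated sequence is bounded. The second alternative presupposes that no $B_k$ is empty, so it is a condition on the run of the algorithm. This raises a question: what can be guaranteed from the data alone when monotonicity, weak continuity and dual solvability may all fail?

We answer it by measuring these failures with one quantity. For a nonempty closed convex $C\subset K$ put
$$\kappa(C)=\inf_{Y\subset C\text{ finite}}\ \sup_{x\in C}\ \min_{y\in Y}f(x,y),\qquad \omega_f(t)=\sup\{\kappa(C):\chi(C)\le t\},\tag{1.3}$$
where $\chi$ is the Hausdorff measure of noncompactness. A dual solution on $C$ gives $\kappa(C)\le0$, and so does weak upper semicontinuity when $C$ is weakly compact. On weakly compact sets, $\omega_f$ can be estimated from $\liminf f(x_k,x)$ along sequences $x_k\rightharpoonup x$. We prove that
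$$\inf_Kr\le\int_0^\infty\frac{\omega_f(t)}{t^2}\,dt\tag{1.4}$$
in every Banach space, and that
$$\Big(\inf_Kr\Big)^2\le2\int_0^\infty\sup_{t\ge0}\big(\omega_f(t)-\mu t^2\big)\,d\mu\tag{1.5}$$
in Hilbert spaces. For every prescribed majorant of $\omega_f$, the bound (1.4) is best possible over the spaces $\ell^p$, and (1.5) is best possible in $\ell^2$ within the class of bifunctions studied in [14].

Dividing $f$ by a merit function turns these estimates into a criterion for exact solvability. If the corresponding integral is less than $1$, then $S(f,K)\ne\emptyset$. Every majorant whose integral exceeds $1$ admits a problem without solutions. Under our standing assumptions, the two classical theories on weakly compact sets both follow from the case of a zero modulus (Remark 3.8).

The proof of (1.4) uses a decreasing sequence of convex sets with compact intersection, an idea due to Darbo [11]. The proof of (1.5) is a quantitative form of the elliptic super-regularization of Browder and Ton [8]. The extremal examples push mass toward later coordinates, in the tradition of [20, 21].

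Section 2 contains the definitions and the tools for estimating $\omega_f$. Section 3 contains the two bounds, their sharpness, the existence and fixed point theorems, an algorithm, and examples.

## 2. PRELIMINARIES

For a bounded set $C\subset X$, the number $\chi(C)$ is the infimum of all $t>0$ such that finitely many balls of $X$ of radius $t$ cover $C$. We write $\rightharpoonup$ for weak convergence and $u_+=\max\{u,0\}$.

A *modulus* is a bounded nondecreasing function $\omega:[0,\infty)\to[0,\infty)$. For $\mu\ge0$ put $\omega^*(\mu)=\sup_{t\ge0}(\omega(t)-\mu t^2)$, and define
$$\rho_B(\omega)=\int_0^\infty\frac{\omega(t)}{t^2}\,dt,\qquad \rho_H(\omega)=\Big(2\int_0^\infty\omega^*(\mu)\,d\mu\Big)^{1/2}.\tag{2.1}$$
These numbers may be infinite. Let $h$ be the least concave majorant of $s\mapsto\omega(\sqrt s)$. If $h(0+)=0$, then $\omega^*(\mu)=\sup_s(h(s)-\mu s)=\int_0^\infty(h'(s)-\mu)_+ds$, and Fubini's theorem gives
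$$\rho_H(\omega)^2=\int_0^\infty h'(s)^2\,ds.\tag{2.2}$$
For instance, $\omega(t)=L\min\{t,R\}^2$ has $\rho_H(\omega)=LR$.

Our standing conditions are the following.

$A_1$: $f(\cdot,y)$ is norm upper semicontinuous for every $y\in K$.

$A_2$: $f(x,\cdot)$ is convex and $f(x,x)=0$ for every $x\in K$.

The Lipschitz-type condition of [14] asks that $f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2$. We do not assume it. It holds for every variational inequality with a Lipschitz operator [14, Example 3.1].

**Lemma 2.1.** ([15]) *Let $C\subset X$ be nonempty, compact and convex, and let $g:C\times C\to\mathbb R$ satisfy $A_1$ and $A_2$. Then $S(g,C)\neq\emptyset$.*

**Lemma 2.2.** *Assume $A_1$. Let $\rho\ge0$, and let $K_1\supset K_2\supset\cdots$ be closed subsets of $K$ with $\chi(K_m)\to0$. Suppose that for every $m$ and every finite $W\subset K$ some $x\in K_m$ satisfies*
$$f(x,y)\ge-\rho\|y-x\|\quad\forall y\in W.\tag{2.3}$$
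*Then $r(x^*)\le\rho$ for some $x^*\in K$.*

*Proof.* Fix $W$ and choose $x_m\in K_m$ satisfying (2.3). The set $\{x_m\}$ is totally bounded, so the sequence has a cluster point. This point lies in the compact set $K_\infty=\bigcap K_m$, and it satisfies (2.3) by $A_1$. Hence the closed sets $\{x\in K_\infty:f(x,y)\ge-\rho\|y-x\|\}$, $y\in K$, have the finite intersection property, and therefore a common point. $\square$

**Definition 2.3.** A *weight* is a continuous function $a:K\to[0,\infty)$. For a nonempty closed convex $C\subset K$ put
$$\kappa_a(C)=\inf_{\emptyset\ne Y\subset C\text{ finite}}\ \sup_{x\in C,\ a(x)>0}\ \min_{y\in Y}\frac{f(x,y)}{a(x)},\qquad \omega_{f,a}(t)=\sup\{\kappa_a(C):\chi(C)\le t\},$$
where an empty supremum is $0$. Thus $\omega_f=\omega_{f,1}$. A *merit function* is a weight $a\le r$ that vanishes only on $S(f,K)$.

Merit functions always exist. Indeed, $r$ is lower semicontinuous by $A_1$, so $a(x)=\inf_{z\in K}(\min\{r(z),1\}+\|x-z\|)$ is one. For a variational inequality with a continuous operator in a Hilbert space, $\|x-P_K(x-\lambda Fx)\|/\lambda$ is one for every $\lambda>0$. If moreover $F=I-T$ and $T(K)\subset K$, then $r(x)=\|x-Tx\|$ is itself a merit function.

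**Proposition 2.4.** *Let $K$ be weakly compact, $a$ a weight and $\omega$ a modulus. Suppose that*
$$\liminf_{k\to\infty}\frac{f(x_k,x)}{a(x_k)}\le\omega(t)\tag{2.4}$$
*whenever $x_k\rightharpoonup x$ in $K$, $a(x_k)>0$ and $t=\chi(\{x_k\})$. Then $\omega_{f,a}\le\omega$. In a Hilbert space or in $\ell^p$, $1<p<\infty$, it suffices instead to verify (2.4) whenever $x_k\rightharpoonup x$, $a(x_k)>0$ and $\|x_k-x\|\to t$. Such a limit satisfies $t\le\chi(K)$.*

*Proof.* Let $C\subset K$ be nonempty, closed and convex, and let $b>\omega(\chi(C))$. For $y\in C$ put
$$A_y=\{x\in C:a(x)>0,\ f(x,y)>b\,a(x)\}.$$
By (2.4), no sequence in $A_y$ converges weakly to $y$. Every point in the weak closure of a relatively weakly compact set is the weak limit of a sequence from that set [16]. So $y$ has a weak neighborhood disjoint from $A_y$. Finitely many of these neighborhoods cover $C$, which gives $\kappa_a(C)\le b$.

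For the second assertion, pass to a subsequence with $\|x_k-x\|\to t$. Then $\|x_k-z\|^p\to t^p+\|x-z\|^p$ for every $z$, with $p=2$ in the Hilbert case. Hence $t\le\chi(\{x_k\})\le\chi(K)$, and the first assertion applies. $\square$

Recall that $f$ is *quasimonotone* if $f(y,x)>0$ implies $f(x,y)\le0$. It is *topologically pseudomonotone* if $x_k\rightharpoonup x$ and $\liminf f(x_k,x)\ge0$ imply $\limsup f(x_k,y)\le f(x,y)$ for all $y\in K$. The latter property holds when each $f(\cdot,y)$ is weakly upper semicontinuous.

**Proposition 2.5.** *Let $K$ be weakly compact and assume $A_2$.*

(i) *If $f$ is topologically pseudomonotone, then $\omega_f=0$.*

(ii) *If $f$ is quasimonotone and each $f(x,\cdot)$ is lower semicontinuous, then $\omega_{f,a}=0$ for every weight $a$.*

*Proof.* Singletons show that $\omega_{f,a}\ge0$. In (i), the choice $y=x$ shows that $\liminf f(x_k,x)\le0$ whenever $x_k\rightharpoonup x$, so Proposition 2.4 applies.

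In (ii), if there is a dual solution on $C$, then $\kappa_a(C)\le0$. Otherwise the relatively weakly open sets $\{x\in C:f(y,x)>0\}$, $y\in C$, cover $C$. On the set indexed by $y$ we have $f(x,y)\le0$, so a finite subcover again gives $\kappa_a(C)\le0$. $\square$

## 3. MAIN RESULTS

We begin with the bound in an arbitrary Banach space. It does not require $K$ to be weakly compact.

**Theorem 3.1.** *Assume $A_1$ and $A_2$, and let $\omega$ be a modulus with $\omega_f\le\omega$. Then $\inf_Kr\le\rho_B(\omega)$.*

*Proof.* We may assume $\rho_B(\omega)<\infty$. Fix $\theta\in(0,1)$, $\varepsilon>0$ and $t_0>\chi(K)$. For $j\ge1$ put
$$t_j=\theta^jt_0,\qquad b_j=\omega(t_{j-1})+\varepsilon2^{-j}t_j,$$
and let $\gamma_1=1/t_1$ and $\gamma_j=1/t_j-1/t_{j-1}$ for $j\ge2$. Then $\theta\gamma_1=\int_{t_0}^\infty t^{-2}dt$ and $\theta\gamma_j=\int_{t_{j-1}}^{t_{j-2}}t^{-2}dt$ for $j\geq 2$. Since $\omega$ is nondecreasing,
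$$\rho:=\sum_{j\ge1}\gamma_jb_j\le\theta^{-1}\rho_B(\omega)+\varepsilon.\tag{3.1}$$

Starting from $K_0=K$ and $Y_0=\emptyset$, we construct closed convex sets $K_j$ with $\chi(K_j)\le t_j$ and finite sets $Y_j\subset K_j$. Since $\kappa(K_{j-1})<b_j$, there is a nonempty finite set $Y_j$ with $Y_{j-1}\subset Y_j\subset K_{j-1}$ and
$$\min_{y\in Y_j}f(x,y)\le b_j\quad\forall x\in K_{j-1}.\tag{3.2}$$
Put $d_j=\operatorname{dist}(\cdot,\operatorname{conv}Y_j)$ and $K_j=\{x\in K_{j-1}:d_j(x)\le t_j\}$. These sets have the required properties.

Fix $m$ and a finite $W\subset K$. By Lemma 2.1, the equilibrium problem on the nonempty compact convex set $C=K_m\cap\operatorname{conv}(Y_m\cup W)$ has a solution $x$. By (3.2), choose $y_j\in Y_j$ with $f(x,y_j)\le b_j$ for $j\le m$. Given $y\in W$, put $\ell=\|y-x\|$ and
$$z=\frac{y+\ell\sum_{i=1}^m\gamma_iy_i}{1+\ell/t_m}.$$
Since $\sum_{i\le j}\gamma_i=1/t_j$, we have $z\in\operatorname{conv}(Y_m\cup W)$.

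We claim that $z\in K_m$. Let $j\le m$. Then $d_j(y)\le t_j+\ell$. Also $d_j(y_i)=0$ for $i\le j$, and $d_j(y_i)\le t_j$ for $i>j$. By convexity of $d_j$,
$$\Big(1+\frac\ell{t_m}\Big)d_j(z)\le t_j+\ell+\ell t_j\Big(\frac1{t_m}-\frac1{t_j}\Big)=\Big(1+\frac\ell{t_m}\Big)t_j.$$
This proves the claim. Hence $z\in C$ and $f(x,z)\ge0$. By convexity of $f(x,\cdot)$,
$$0\le f(x,y)+\ell\sum_{i=1}^m\gamma_ib_i\le f(x,y)+\rho\|y-x\|.$$
Lemma 2.2 now gives $\inf_Kr\le\rho$. Let $\theta\to1$ and $\varepsilon\to0$ in (3.1). $\square$

In a Hilbert space, orthogonality allows a better bound. We need two lemmas.

**Lemma 3.2.** *Let $X$ be a Hilbert space, $a$ a weight, and $\omega$ a modulus with $\omega_{f,a}\le\omega$. Let $M$ be a bounded linear operator such that $M-\mu I$ has finite rank, where $\mu\ge0$. For every $b>\omega^*(\mu)$ there is a nonempty finite $Y\subset K$ such that*
$$\min_{y\in Y}\Big\{\frac{f(x,y)}{a(x)}+\langle Mx,y-x\rangle\Big\}\le b\quad\text{for all }x\in K\text{ with }a(x)>0.\tag{3.3}$$

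*Proof.* Otherwise, choose for each nonempty finite $Y$ a point $x_Y$ violating (3.3), and direct these sets by inclusion. Take a subnet with $x_\alpha\rightharpoonup z\in K$ and $\|x_\alpha-z\|\to t$. Since $M-\mu I$ has finite rank,
$$\langle Mx_\alpha,x_\alpha-y\rangle\to\mu t^2+\langle Mz,z-y\rangle\quad\forall y\in K.$$
For $\eta>0$ let
$$C=\{x\in K:\|x-z\|\le t+\eta,\ \langle Mz,x-z\rangle\le\eta\}.$$
This closed convex set eventually contains $x_\alpha$. For each $y\in C$ we eventually have $f(x_\alpha,y)/a(x_\alpha)>b+\mu t^2-2\eta$. This holds simultaneously for any finitely many $y\in C$, so
$$b+\mu t^2-2\eta\le\kappa_a(C)\le\omega(t+\eta)\le\omega^*(\mu)+\mu(t+\eta)^2.$$
Letting $\eta\to0$ contradicts $b>\omega^*(\mu)$. $\square$

For a modulus with $\rho_H(\omega)<\infty$ and for $\delta>0$, we use from now on the notation
$$b_j=\omega^*((j-1)\delta)+\delta2^{-j},\qquad \rho_\delta^2=2\delta\sum_{j\ge1}b_j.\tag{3.4}$$
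Since $\omega^*$ is nonincreasing,
$$\rho_\delta^2\le\rho_H(\omega)^2+2\delta\,(\omega^*(0)+\delta).\tag{3.5}$$
In particular, $b_j\to0$.

**Lemma 3.3.** *Let $Q_1,\dots,Q_m$ be orthogonal projections in a Hilbert space, with nonincreasing ranges. If $\delta\sum_{i=j}^m\|Q_ix\|^2\le b_j$ for every $j\le m$, then $\|\delta\sum_{i=1}^mQ_ix\|\le\rho_\delta$.*

*Proof.* Summing the hypotheses gives $\delta\sum_i i\|Q_ix\|^2\le\sum_jb_j$. Since $Q_iQ_l=Q_{\max\{i,l\}}$,
$$\Big\|\delta\sum_iQ_ix\Big\|^2=\delta^2\sum_i(2i-1)\|Q_ix\|^2\le2\delta\sum_jb_j.\qquad\square$$

**Theorem 3.4.** *Let $X$ be a Hilbert space, assume $A_1$ and $A_2$, and let $\omega$ be a modulus with $\omega_f\le\omega$. Then $\inf_Kr\le\rho_H(\omega)$.*

*Proof.* Assume $\rho_H(\omega)<\infty$ and fix $\delta>0$. Put $M_0=0$. Given $M_{j-1}$, use Lemma 3.2 with $a=1$ and $\mu=(j-1)\delta$ to choose a finite $Y_j\subset K$ such that
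$$\min_{y\in Y_j}\{f(x,y)+\langle M_{j-1}x,y-x\rangle\}\le b_j\quad\forall x\in K.\tag{3.6}$$
Let $Q_j$ be the orthogonal projection onto $(Y_1\cup\dots\cup Y_j)^\perp$, and put $M_j=M_{j-1}+\delta Q_j$. Then $M_j-j\delta I$ has finite rank, so the construction continues. The closed sets
$$K_m=\{x\in K:\delta\|Q_jx\|^2\le b_j\text{ for all }j\le m\}$$
decrease, and $\chi(K_m)\le\sqrt{b_m/\delta}\to0$.

Fix $m$ and a finite $W\subset K$, and let $C=\operatorname{conv}(Y_1\cup\dots\cup Y_m\cup W)$. By Lemma 2.1, some $x\in C$ satisfies
$$f(x,y)+\langle M_mx,y-x\rangle\ge0\quad\forall y\in C.\tag{3.7}$$
If $y\in Y_j$ and $i\ge j$, then $\langle Q_ix,y-x\rangle=-\|Q_ix\|^2$. Hence (3.6) and (3.7) give
$$\delta\sum_{i=j}^m\|Q_ix\|^2\le b_j\qquad(j\le m).$$
Thus $x\in K_m$, and $\|M_mx\|\le\rho_\delta$ by Lemma 3.3. By (3.7), $x$ satisfies (2.3) with $\rho=\rho_\delta$. Lemma 2.2 gives $\inf_Kr\le\rho_\delta$. Let $\delta\to0$ in (3.5). $\square$

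We now turn to sharpness. One construction serves for both theorems.

**Proposition 3.5.** *Let $\omega$ be a modulus, $1<p<\infty$, $q=p/(p-1)$, and $R>t_1>\dots>t_m>0$. Put $s_j=t_j^p$, $h_j=\omega(t_j)$, $s_{m+1}=h_{m+1}=0$, and*
$$\Delta_j=s_j-s_{j+1},\qquad\mu_j=\frac{h_j-h_{j+1}}{\Delta_j}.$$
*Assume that $\mu_1\le\dots\le\mu_m$ and $0<\rho<(\sum_j\mu_j^q\Delta_j)^{1/q}$. Let $K$ be the closed ball of $\ell^p$ with center $0$ and radius $R$. Then there is a bounded continuous $F:K\to\ell^q$ with the following properties, where $f(x,y)=\langle Fx,y-x\rangle$.*

(i) *$\|Fx\|\ge r(x)\ge\rho$ on $K$. Moreover, for some $R'<R$, $\langle Fx,x\rangle\ge\rho R$ whenever $\|x\|\ge R'$.*

(ii) *If $x^k\rightharpoonup x$ in $K$ and $\|x^k-x\|\to t$, then $\limsup f(x^k,x)\le\omega(t)$. Hence $\omega_f\le\omega$.*

(iii) *If $p=2$, then $F$ is Lipschitz.*

*Proof.* Index the coordinates as $x_{n,j}$, with rows $n\ge1$ and columns $1\le j\le m$. Put
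$$\sigma_n(x)=\sum_{l\ge n}\sum_{j}|x_{l,j}|^p.$$
Choose $\lambda>1$ so close to $1$ that $\lambda s_1<R^p$ and the numbers $c_j=\lambda^{-1/p}\mu_j\Delta_j^{1/q}$ satisfy $\sum_jc_j^q\ge\rho^q$. Let $\varphi_j$ be the symmetric tent function supported on $[s_j,\lambda s_j]$ with $\int\varphi_j^2=1$, and let $\psi_j(s)=\int_0^s\varphi_j^2$. Define
$$\pi_{1,j}=1-\psi_j(\sigma_1),\qquad\pi_{n,j}=\psi_j(\sigma_{n-1})-\psi_j(\sigma_n)\quad(n\ge2).$$
These functions of $x$ are nonnegative, and $\sum_n\pi_{n,j}=1$. They have two further properties:

(a) if $\pi_{n,j}(x)>0$, then $\sigma_n(x)<\lambda s_j$;

(b) if $\sigma_N(x)\le s_j$, then $\pi_{n,j}(x)=0$ for all $n>N$.

With a constant $\Lambda>0$ to be chosen, let $F=U+G$, where
$$(Ux)_{n,j}=c_j\,\pi_{n,j}(x)^{1/q},\qquad(Gx)_{n,j}=\Lambda\,(\sigma_n(x)-\lambda s_1)_+\,|x_{n,j}|^{p-1}\operatorname{sgn}x_{n,j}.$$
The map $F$ is bounded. Near each point only finitely many of its coordinates can be nonzero, so it is continuous.

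We first estimate $U$. Let $\xi_i=\lambda^{-1}\sum_{n:\,\pi_{n,i}(x)>0}|x_{n,i}|^p$. By (a), the coordinates counted in $\xi_l,\dots,\xi_m$ all lie in rows with $\sigma_n(x)<\lambda s_l$. Hence $\sum_{i\ge l}\xi_i\le s_l=\sum_{i\ge l}\Delta_i$ for every $l$. The $\mu_i$ are nonnegative and nondecreasing, so summation by parts gives $\sum_{i\ge j}\mu_i\xi_i\le\sum_{i\ge j}\mu_i\Delta_i=h_j$. By the inequalities of Hölder and Young,
$$\sum_{i\ge j}\sum_n(Ux)_{n,i}|x_{n,i}|\le\sum_{i\ge j}\mu_i\Delta_i^{1/q}\xi_i^{1/p}\le\sum_{i\ge j}\mu_i\Big(\frac{\Delta_i}q+\frac{\xi_i}p\Big)\le h_j.\tag{3.8}$$

(i) Clearly $r(x)\le\|Fx\|$. By (a), the vectors $Ux$ and $Gx$ have disjoint supports. So at interior points $r(x)=\|Fx\|\ge\|Ux\|\ge\rho$. Also,
$$\langle Gx,x\rangle=\Lambda\sum_n(\sigma_n-\lambda s_1)_+(\sigma_n-\sigma_{n+1})\ge\Lambda\int_0^{\|x\|^p}(s-\lambda s_1)_+\,ds,$$
and $\langle Ux,x\rangle\ge-h_1$ by (3.8). Fix $R'$ with $(\lambda s_1)^{1/p}<R'<R$. For large $\Lambda$ we get $\langle Fx,x\rangle\ge\rho R$ whenever $\|x\|\ge R'$. On the sphere this gives $r(x)\ge-f(x,0)/R\ge\rho$.

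(ii) Let $j$ be the least index with $t\ge t_j$, or $j=m+1$ if there is none. We have $\sigma_N(x^k)\to\sigma_N(x)+t^p$ as $k\to\infty$. Take $N$ so large that $\sigma_N(x)+t^p<s_i$ for all $i<j$. By (b), for large $k$ we have $(Ux^k)_{n,i}=0$ whenever $i<j$ and $n>N$.

Split $\langle Fx^k,x-x^k\rangle$ according to rows. The contribution of the rows $n\le N$ tends to $0$. In the rows $n>N$, the pairing of $Fx^k$ with $x$ is at most $\sigma_N(x)^{1/p}\sup_K\|F\|$. In the same rows, the pairing of $Gx^k$ with $-x^k$ is nonpositive, and that of $Ux^k$ with $-x^k$ is at most $h_j$ by (3.8). Letting $k\to\infty$ and then $N\to\infty$, we obtain
$$\limsup f(x^k,x)\le h_j\le\omega(t).$$
Proposition 2.4 gives $\omega_f\le\omega$.

(iii) Let $p=2$, and write $x_n$ for the $n$th row of $x$. Each $\sigma_n$ is $2R$-Lipschitz on $K$. For $n\ge2$,
$$\pi_{n,j}(x)^{1/2}=\|x_{n-1}\|\,A_{n,j}(x),\qquad A_{n,j}=\Big(\int_0^1\varphi_j\big((1-\theta)\sigma_n+\theta\sigma_{n-1}\big)^2d\theta\Big)^{1/2}.$$
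The $A_{n,j}$ have a common bound $A$ and, by the triangle inequality in $L^2(0,1)$, a common Lipschitz constant $L$. Therefore $x\mapsto(\|x_{n-1}\|A_{n,j}(x))_{n\ge2}$ is Lipschitz from $K$ into $\ell^2$, with constant $A+LR$. The same argument applies to $G$. Finally, $\sqrt{1-\psi_j}$ is Lipschitz, since $1-\psi_j(s)$ is a constant multiple of $(\lambda s_j-s)_+^3$ near $\lambda s_j$. This handles the first row of $U$. $\square$

**Theorem 3.6.** *Let $\omega$ be any modulus.*

(i) *If $0<\rho<\rho_H(\omega)$, there is a variational inequality with a Lipschitz operator on a ball of $\ell^2$ such that $\omega_f\le\omega$ and $r\ge\rho$ everywhere.*

(ii) *If $0<\rho<\rho_B(\omega)$, then for all sufficiently large finite $p$ there is a variational inequality with a bounded continuous operator on a ball of $\ell^p$ with the same two properties.*

*If $\omega$ is continuous at $R>0$ and constant on $[R,\infty)$, the ball can be taken of radius $R$.*

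*Proof.* For a finite $D\subset(0,\infty)$ put $\omega_D(t)=\max\{\omega(\tau):\tau\in D,\ \tau\le t\}$, with $\max\emptyset=0$. Let $D$ increase through a sequence whose union is dense in $(0,\infty)$, or in $(0,R)$ under the last hypothesis. Then $\omega_D\uparrow\omega$ at every positive continuity point of $\omega$. Also $\omega_D^*\uparrow\omega^*$ pointwise, as one sees by approximating each $t$ from the right, or $R$ from the left in the last case when $t\ge R$. By monotone convergence we may fix $D$ with $\rho_H(\omega_D)>\rho$ in case (i), and with $\rho_B(\omega_D)>\rho$ in case (ii). If $R$ is not prescribed, take any $R>\max D$.

(i) The least concave majorant of $s\mapsto\omega_D(\sqrt s)$ is piecewise linear and eventually constant. Its vertices other than the origin are points $(t_j^2,\omega(t_j))$ with $t_j\in D$ and $t_1>\dots>t_m$. Its nonzero slopes are the numbers $\mu_1\le\dots\le\mu_m$ of Proposition 3.5 for $p=2$. By (2.2), $\sum_j\mu_j^2\Delta_j=\rho_H(\omega_D)^2>\rho^2$. So that proposition applies.

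(ii) Let $t_1>\dots>t_m$ be the jump points of $\omega_D$. As $p\to\infty$ we have $\mu_j\sim(h_j-h_{j+1})t_j^{-p}$. Hence $\mu_1\le\dots\le\mu_m$ for large $p$. Moreover,
$$\Big(\sum_j\mu_j^q\Delta_j\Big)^{1/q}=\Big(\sum_j\Big(\frac{h_j-h_{j+1}}{\Delta_j^{1/p}}\Big)^q\Big)^{1/q}\longrightarrow\sum_j\frac{h_j-h_{j+1}}{t_j}=\rho_B(\omega_D)>\rho.$$
Proposition 3.5 applies again. $\square$

Theorems 3.1 and 3.6(i) also show that $\rho_H\le\rho_B$. We can now prove the existence theorem.

**Theorem 3.7.** *Assume $A_1$ and $A_2$. Let $a$ be a merit function and $\omega$ a modulus with $\omega_{f,a}\le\omega$. Then $S(f,K)\ne\emptyset$ in each of the following cases:*

(i) *$X$ is a Banach space and $\rho_B(\omega)<1$;*

(ii) *$X$ is a Hilbert space and $\rho_H(\omega)<1$.*

*Conversely, for every modulus with $\rho_B(\omega)>1$ there is a problem in some $\ell^p$ that satisfies the remaining hypotheses and has no solution. If $\rho_H(\omega)>1$, there is such a problem in $\ell^2$, given by a Lipschitz operator.*

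*Proof.* Suppose that $S(f,K)=\emptyset$. Then $a>0$ on $K$, and $g(x,y)=f(x,y)/a(x)$ satisfies $A_1$ and $A_2$. We have $\omega_g=\omega_{f,a}\le\omega$, while the residual of $g$ is $r/a\ge1$ everywhere. This contradicts Theorem 3.1 in case (i) and Theorem 3.4 in case (ii).

For the converse, apply Theorem 3.6 with $\rho=1$. The resulting problem has no solution, and $a\equiv1$ is a merit function for it. $\square$

We do not decide the borderline case in which the integral equals $1$.

**Remark 3.8.** Let $K$ be weakly compact and assume $A_1$ and $A_2$. If $f$ is quasimonotone and lower semicontinuous in its second variable, then Proposition 2.5(ii) and Theorem 3.7 give a solution. If $f$ is topologically pseudomonotone, then Proposition 2.5(i) and Theorem 3.1 give points with $r(x_k)\to0$, and the weak limit of a subsequence is a solution. We thus recover both classical theories for norm upper semicontinuous bifunctions. Some of the classical statements, such as that of [2], require less continuity than $A_1$.

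**Corollary 3.9.** *Let $X$ be a Hilbert space, $T:K\to K$ continuous, and $\omega$ a modulus. Suppose that*
$$\liminf_{k\to\infty}\Big\langle\frac{Tx_k-x_k}{\|Tx_k-x_k\|},\,x_k-x\Big\rangle\le\omega(t)\tag{3.9}$$
*whenever $x_k\rightharpoonup x$ in $K$, $Tx_k\ne x_k$ and $\|x_k-x\|\to t$. If $\rho_H(\omega)<1$, then $T$ has a fixed point. If $\rho_H(\omega)>1$, then some Lipschitz self-map of a ball of $\ell^2$ satisfies (3.9) and has $\inf_x\|x-Tx\|>0$.*

*Proof.* For the first assertion, apply Proposition 2.4 and Theorem 3.7 to $f(x,y)=\langle x-Tx,y-x\rangle$ and $a(x)=\|x-Tx\|$.

For the second, take the operator $F$ constructed for Theorem 3.6(i) with $\rho=1$. It is bounded, and $\langle Fx,x\rangle\ge R$ for $\|x\|\ge R'$. Hence $T=I-\varepsilon F$ maps the ball into itself for small $\varepsilon>0$. Since $\|Fx\|\ge1$, we have $\|x-Tx\|\ge\varepsilon$, and (3.9) follows from Proposition 3.5(ii). $\square$

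The subspaces in the proof of Theorem 3.4 can be found adaptively. Let $X$ be a Hilbert space and let $\{z_k\}$ be dense in $K$. Put $L_k=\operatorname{conv}\{z_1,\dots,z_k\}$, and let $Q_k$ now be the orthogonal projection onto $L_k^\perp$. Let $a$ be a weight such that, for some constant $c$,
$$|f(x,y)-f(x,z)|\le c\,a(x)\|y-z\|\quad\forall x,y,z\in K.\tag{3.10}$$
This holds with $a\equiv1$ for a bounded operator, and with $a(x)=\|x-Tx\|$ for a fixed point problem. Suppose that we know a modulus $\omega\ge\omega_{f,a}$ with $\rho_H(\omega)<\infty$.

---

**Algorithm 1** The Adaptive Galerkin Algorithm

**Initialization:** Choose $\delta>0$, define $b_j$ by (3.4), and set $n_j=j$ for all $j\ge1$.

**Iterative Steps:** For $k=1,2,\dots$, find $x_k\in L_k$ such that
$$f(x_k,y)+\delta\,a(x_k)\sum_{i\ge1}\langle Q_{n_i}x_k,y-x_k\rangle\ge0\quad\forall y\in L_k.\tag{3.11}$$
If $a(x_k)=0$, stop. Otherwise test the inequalities
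$$\delta\sum_{i\ge j}\|Q_{n_i}x_k\|^2\le b_j,\qquad j\ge1.\tag{3.12}$$
If one fails, select the least such $j$ and replace $n_i$ by $\max\{n_i,k\}$ for all $i\ge j$.

---

At every step the sequence $(n_i)$ is nondecreasing and $n_i\ge i$. Hence the terms with $i\ge k$ in (3.11) and (3.12) vanish, and $x_k$ exists by Lemma 2.1. Problem (3.11) is finite-dimensional but need not be monotone, and we make no claim about its cost.

**Theorem 3.10.** *In the setting just described, assume $A_1$ and $A_2$. If Algorithm 1 stops, its last point is a solution. Otherwise $\{x_k\}$ is relatively compact in norm, and every cluster point $x^*$ satisfies $r(x^*)\le\rho_\delta\,a(x^*)$. If in addition $a$ is a merit function and $\rho_\delta<1$, then every cluster point is a solution, and $\{x_k\}$ converges strongly when the solution is unique.*

*Proof.* If $a(x_k)=0$, then $f(x_k,\cdot)=0$ by (3.10). Suppose now that the algorithm does not stop.

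We show by induction that each $j$ is selected only finitely often. Assume that no index smaller than $j$ is selected after step $k_0$. Then $M=\delta\sum_{i<j}Q_{n_i}$ no longer changes. Apply Lemma 3.2 to $M$ with $\omega^*((j-1)\delta)<b<b_j$. By (3.10), the expression minimized in (3.3) is Lipschitz in $y$, uniformly in $x$. By density we may therefore move $Y$ into some $L_N$, $N\ge k_0$, so that (3.3) holds with $b_j$ in place of $b$.

If $j$ is selected at a step $k>N$, then afterwards $n_i\ge N$ for all $i\ge j$. At every later step, testing (3.11) with the points of $Y$ gives (3.12) for this $j$. So $j$ is never selected again, which completes the induction.

Thus each $n_j$ reaches a final value $\bar n_j$, and each inequality (3.12) holds for all large $k$. In particular, $\delta\|Q_{\bar n_j}x_k\|^2\le b_j$ for large $k$. Since $b_j\to0$, the sequence $\{x_k\}$ is relatively compact.

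Let $x^*$ be a cluster point. Passing to the limit in finite partial sums of (3.12) and using Lemma 3.3, we get $\|\delta\sum_{i\le m}Q_{\bar n_i}x^*\|\le\rho_\delta$ for all $m$. If $y\in L_m$, the terms with $i>m$ in (3.11) are nonpositive and may be dropped. By $A_1$ and the continuity of $a$,
$$f(x^*,y)\ge-\delta\,a(x^*)\sum_{i\le m}\langle Q_{\bar n_i}x^*,y-x^*\rangle\ge-\rho_\delta\,a(x^*)\|y-x^*\|.$$
By density and (3.10), the resulting lower bound holds for all $y\in K$, so $r(x^*)\le\rho_\delta a(x^*)$. If $a\le r$ and $\rho_\delta<1$, this forces $a(x^*)=r(x^*)=0$. $\square$

We close with three examples in Hilbert spaces.

**Example 3.1.** Let $T:K\to K$ be continuous, and suppose that $F=I-T$ satisfies
$$\langle Fx-Fy,x-y\rangle\ge-\gamma\max\{\|Fx\|,\|Fy\|\}\,\|x-y\|^2\quad\forall x,y\in K,\tag{3.13}$$
where $\gamma\ge0$. We claim that $T$ has a fixed point if $2\gamma\chi(K)<1$.

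Take a sequence as in Corollary 3.9, put $u_k=Fx_k/\|Fx_k\|$, and suppose that $\liminf\langle u_k,x-x_k\rangle>d>0$. Pass to a subsequence along which $u_k$ converges weakly. Choosing first $k$ and then $l$ large, we obtain
$$\langle u_k,x_l-x_k\rangle>d,\qquad\langle u_l,x_k-x_l\rangle>d,$$
with $\|x_k-x_l\|^2$ arbitrarily close to $2t^2$. Then (3.13) gives $d\le2\gamma t^2$. So (3.9) holds with $\omega(t)=2\gamma\min\{t,\chi(K)\}^2$, for which $\rho_H(\omega)=2\gamma\chi(K)$. This proves the claim.

The case $\gamma=0$ is the fixed point theorem for continuous pseudocontractions. The $\alpha$-gradually expansive maps of Diakonikolas [13] satisfy (3.13) with $\gamma=\alpha/\operatorname{diam}K$. Approximate fixed points of these maps are computed in [13], in normed spaces, for $\alpha<\sqrt2-1$. In a Hilbert space, Jung's inequality gives $\chi(K)\le\operatorname{diam}K/\sqrt2$, so exact fixed points exist for $\alpha<1/\sqrt2$.

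**Example 3.2.** Consider the variational inequality with $F=A+B+G$. Here $A$ is continuous and strongly monotone with constant $\nu>0$, $B$ is continuous with relatively compact range, and $\|Gx-Gy\|\le c\|x-y\|^{1/2}$. If $x_k\rightharpoonup x$ and $\|x_k-x\|\to t$, then
$$\limsup\langle Fx_k,x-x_k\rangle\le ct^{3/2}-\nu t^2.$$
Take $\omega(t)=\max_{0\le\tau\le t}(c\tau^{3/2}-\nu\tau^2)$. Then $\omega^*(\mu)=27c^4/(256(\nu+\mu)^3)$, and Theorem 3.4 yields
$$\inf_Kr\le\frac{3\sqrt3\,c^2}{16\,\nu}.$$
This bound depends neither on $B$ nor on $K$.

**Example 3.3.** Let $\Omega\subset\mathbb R^N$ be bounded and open, $N\ge3$, $p=2N/(N-2)$, and $X=H_0^1(\Omega)$. Let $c$ satisfy $\|u\|_{L^p}\le c\|u\|$ on $X$. For a continuous $B:K\to X$ with relatively compact range, put
$$f(u,v)=\langle u+Bu,v-u\rangle-\int_\Omega|u|^{p-2}u\,(v-u).$$
If $u_k\rightharpoonup u$ and $\|u_k-u\|\to t$, the Brézis–Lieb lemma [6], applied to an almost everywhere convergent subsequence, gives $\liminf f(u_k,u)\le c^pt^p-t^2$. With $R=\chi(K)$, Proposition 2.4 applies to $\omega(t)=(c^pR^{p-2}-1)_+\min\{t,R\}^2$. Hence
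$$\inf_Kr\le(c^pR^{p-1}-R)_+.$$
The bound is zero up to the usual compactness threshold $c^pR^{p-2}=1$, and it grows continuously beyond that threshold.
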